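# The statistical cost of training hedges on terminal P&L

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep hedging, kernel hedging and deep kernel hedging all select a strategy by minimizing a penalized loss of the terminal profit and loss (P&L) over $N$ sample paths. We prove that this principle wastes data, and that a better architecture does not repair it. We study quadratic hedging of a non-replicable claim in a $d$-dimensional diffusion market with a martingale price. The covariance and drift have Hölder regularities $s$ and $s-1$ and are unknown on a cube. With frequent observations, the minimax excess risk is of order $N^{-2s/(2s+d-2)}$ for $d\ge3$ and $(\log N)/N$ for $d=2$. It is attained by hedging in a suitably fitted market. The best rate for terminal P&L minimization is instead $N^{-2s/(2s+d)}$, up to logarithms. This lower bound holds for every penalty and every class of bounded, possibly path-dependent strategies satisfying a local complexity condition. The condition covers networks and deep kernels with $N^\alpha$ parameters for any $\alpha<(s+d-1)/(2s+d)$. The proof rests on a general Fano-type inequality for empirical risk minimization, which applies even when the underlying models are easy to distinguish.

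**Keywords:** Hedging, Deep kernel hedging, Minimax rates, Empirical risk minimization, Market generators.

## 1 Introduction

Data-driven hedging replaces a stochastic control problem by an optimization over sample paths. One fixes a class of strategies, computes the terminal P&L of each strategy on each path, and minimizes an empirical loss plus a penalty. The class consists of neural networks in deep hedging (Buehler et al., 2019), and it is a reproducing kernel Hilbert space (RKHS) in kernel hedging (Cirone and Salvi, 2025). In the deep kernel hedging of Dupret, Hainaut and Motte (2026), the kernel itself is learned. Their motivation is the scarcity of market data, and their experiments show that the architecture matters when few paths are available.

This raises two questions. How many paths does a good hedge require, and can a well-chosen architecture reach that limit? Dupret et al. point out that a moderate number $N$ of paths with $n$ dates contains a large number $Nn$ of observations. The training objective, however, reduces each path to one hedging error. Following Mikkilä and Kanniainen (2023), they also report that training on a fitted market generator did worse than training directly on the data. Their theorems concern the empirical optimization problem and leave these statistical questions open.

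Out-of-sample upper bounds for learned strategies are given, for instance, by Reppen and Soner (2023) and Guo, Wang and Zhang (2026). Elsewhere, it is known that using the structure of a model can beat direct optimization. Examples arise in classification (Audibert and Tsybakov, 2007), linear control (Tu and Recht, 2019) and finite Markov chains (Cheikhi and Russo, 2023). Hu, Kallus and Mao (2022) obtain different rates for the two approaches in contextual linear optimization. Their lower bound ranges over all distributions whose optimal policy belongs to the class, so it applies to every method that selects from that class.

The gain of two dimensions in our minimax rate also has precedents. It appears in invariant density estimation (Dalalyan and Reiß, 2007) and in the comparison of estimators for elliptic equations by Lu et al. (2022). Closest to our upper bound, Mou (2025) shows that the leading statistical error of temporal-difference learning for a diffusion, measured in $H^1$, can grow sublinearly in the number of basis functions.

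Our main difficulty is to show that terminal P&L training misses this gain whatever the architecture. No information-theoretic bound within the model can do so, since a faster estimator exists. Lower bounds specific to empirical risk minimization are known for particular classes (Birgé and Massart, 1993), for convex classes in Gaussian regression (Kur and Rakhlin, 2021), and for separable penalties in sparse regression (Zhang, Wainwright and Jordan, 2017). Deep kernel classes are not convex, and their penalties have no such structure.

The contributions are the following.

- We prove a lower bound for penalized empirical risk minimization that requires no convexity and no structure of the penalty (Theorem 2.1).
- We determine the minimax rate of quadratic hedging and construct a fitted market that attains it (Theorem 3.1).
- We show that terminal P&L training loses exactly two dimensions (Theorem 3.2 and Proposition 3.1). This is the main result. It holds around every reference market in our setting and for every claim with unhedgeable factor risk.
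- We verify the hypotheses for deep kernel hedging and its usual benchmarks (Corollary 3.1).

Section 2 contains the general inequality and Section 3 the results on hedging. Section 4 discusses their scope. All proofs are in Section 5.

## 2 Penalized empirical risk minimization

Let $P$ be a probability measure, and write $Pf$ for the integral of $f$. Let $\mathcal F$ be a countable set of decisions, with losses $\ell_f\in L^2(P)$ and an arbitrary penalty $\operatorname{pen}:\mathcal F\to[0,\infty)$. Given observations $\omega_1,\dots,\omega_N$, set
$$
\mathcal J_N(f):=\frac1N\sum_{i=1}^N\ell_f(\omega_i)+\operatorname{pen}(f).
$$
We call $f$ a *$\tau$-minimizer* if $\mathcal J_N(f)\le\inf_{\mathcal F}\mathcal J_N+\tau$. With independent random signs $\varepsilon_i$, the Rademacher complexity is
$$
\mathfrak R:=\mathbb E_{P^N}\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\varepsilon_i\ell_f(\omega_i)\Big|.
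$$

**Theorem 2.1 (Fano inequality for empirical risk minimization).** *For every $A\ge1$ there is $c_A>0$ with the following property. Let $\tau\in(0,1]$, $B\ge1$ and $\eta>0$. Partition $\mathcal F$ into possibly empty sets $\mathcal F_1,\dots,\mathcal F_J$. For $j\le J$, let $r_j$ and $q_j$ be functions bounded by $\eta$ with $Pr_j=Pq_j=0$. Suppose that, for all $f$ and $j$,*
$$
\ell_f\ge-B,\qquad P\ell_f^2\le B\tau,\tag{H1}
$$
$$
\max\big\{|P\ell_f|,\ |P(r_j\ell_f)|,\ |P(q_j\ell_f)|,\ Pq_j^2\big\}\le A\tau,\tag{H2}
$$
$$
P\big(q_j(\ell_{f'}-\ell_f)\big)\ge\tau/A\quad\text{whenever } f\in\mathcal F_j,\ f'\in\mathcal F\setminus\mathcal F_j,\tag{H3}
$$
$$
\eta\le c_A,\qquad \eta\,\mathfrak R\le c_A\tau,\qquad B\le c_AN\tau,\qquad N\tau\le c_A\log J.\tag{H4}
$$
*Then, with $P_j:=(1+r_j)P$ and for every penalty,*
$$
\frac1J\sum_{j=1}^JP_j^N\big(\mathcal F_j\text{ contains a }\tau\text{-minimizer}\big)\le\frac14 .
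$$

*Proof.* See Section 5.2.1. ∎

**Remark 2.1.** The classical Fano inequality needs $N\,\mathrm{KL}(P_j\|P)$ to be small compared with $\log J$. Theorem 2.1 asks this only of $N\tau$, where $\tau$ is the scale on which the risks of the decisions differ. The laws $P_j$ may therefore be easy to tell apart. The tilts $q_j$ define auxiliary laws that cannot be told apart, yet favor the right decisions at least as strongly. The proof shows that the objective reacts to both families essentially through expected losses alone. ■

## 3 Hedging from sample paths

### 3.1 Market model and excess risk

Let $d\ge2$. The market state $X_t\in\mathbb R^d$ consists of a discounted price $S_t$, its first coordinate, and $d-1$ non-traded factors. It follows
$$
dX_t=b(X_t)\,dt+a(X_t)^{1/2}dW_t,\qquad 0\le t\le T.
$$
The law of $X_0$ is fixed and has a bounded, compactly supported density. The claim is $Y=g(X_T)$ with $g$ Lipschitz.

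Fix a non-integer $s>2$, a constant $\Lambda$, a closed cube $\mathcal X$ and a reference market $m_0=(a^0,b^0)$. Let $\mathcal M$ be the set of markets $m=(a,b)$, with $a$ symmetric, such that
$$
a\ge\Lambda^{-1}I,\quad \|a\|_{C^s}\le\Lambda,\quad \|b\|_{C^{s-1}}\le\Lambda,\quad b\cdot e_1=0,\quad (a,b)=(a^0,b^0)\text{ outside }\mathcal X.
$$
In particular, $S$ is a martingale. We write $\mathbb P_m$ for the law of $X$, and use the index $0$ for $m_0$.

A *strategy* consists of an initial capital $v\in\mathbb R$ and a predictable position $\xi$. We denote it by its terminal value $V=v+\int_0^T\xi_t\,dS_t$. Put
$$
u_m(t,x):=\mathbb E_m[Y\mid X_t=x],\qquad v_m:=\mathbb E_mY,\qquad \gamma:=\frac{ae_1}{a_{11}},\qquad \phi_m:=\gamma\cdot\nabla u_m .
$$
The process $u_m(t,X_t)-v_m-\int_0^t\phi_m\,dS$ is a centered martingale orthogonal to $S$. Hence $V_m:=v_m+\int_0^T\phi_m(t,X_t)\,dS_t$ is the optimal quadratic hedge (Föllmer and Sondermann, 1986). The *excess risk* of $V$ is
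$$
\begin{aligned}
\mathcal R_m(V)&:=\mathbb E_m(Y-V)^2-\mathbb E_m(Y-V_m)^2=\mathbb E_m(V-V_m)^2\\
&=(v-v_m)^2+\mathbb E_m\int_0^T\big(\xi_t-\phi_m(t,X_t)\big)^2a_{11}(X_t)\,dt.
\end{aligned}\tag{3.1}
$$

**Assumption 1.** The market $m_0$ belongs to $\mathcal M$ and $\|b^0\|_{C^{s-1}}<\Lambda$. Moreover, $\partial_du_0(t_*,x_*)\ne0$ for some $t_*\in(0,T)$ and some interior point $x_*$ of $\mathcal X$.

Up to relabeling, the last condition says that the value of the claim is sensitive to some factor somewhere in $\mathcal X$. If all factor sensitivities vanish everywhere, the claim is replicable from the capital $u_0(0,X_0)$. For example, the condition holds on a suitable cube for a call when $a^0_{11}$ is strictly monotone in a factor. Otherwise the backward equation would force $\partial_{11}u_0\equiv0$.

We observe $N$ independent paths $X^{(i)}$ at the dates $t_k=k\Delta$, where $\Delta=T/n$. Table 1 defines the two rates that we compare.

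*Table 1: Best attainable excess risk for $n\ge N$. The second row is sharp up to a factor $\log^2N$.*

| Method | Notation | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Unrestricted | $\rho_N^\star$ | $(\log N)/N$ | $N^{-2s/(2s+d-2)}$ |
| Terminal P&L training | $\rho_N$ | $N^{-s/(s+1)}$ | $N^{-2s/(2s+d)}$ |

Constants $c,C>0$ depend only on the fixed data above, unless stated otherwise.

### 3.2 A minimax optimal market generator

For $m'\in\mathcal M$, let $V^n_{m'}$ be the strategy with capital $v_{m'}$ and position $\phi_{m'}(t_k,X_{t_k})$ on $(t_k,t_{k+1}]$. Define
$$
\operatorname{dist}(m,m'):=\|a-a'\|_{L^2(\mathbb R^d)}+\|b-b'\|_{H^{-1}(\mathbb R^d)} .
$$

**Lemma 3.1 (Stability of the hedge).** *For $m,m'\in\mathcal M$ and $n\ge2$,*
$$
\mathcal R_m(V^n_{m'})\le C\Big(\operatorname{dist}(m,m')^2+\frac{\log n}n\Big).
$$

*Proof.* See Section 5.2.2. ∎

The drift thus needs to be accurate only in a negative Sobolev norm, and we fit the market accordingly. Let $\chi\in C_c^\infty$ equal one near $\mathcal X$. Let $\mathsf K\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Set $\mathsf K_h=h^{-d}\mathsf K(\cdot/h)$ with $h=N^{-1/(2s+d-2)}$. Writing $\Delta_kX=X_{t_{k+1}}-X_{t_k}$, define
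$$
(\widehat\mu,\widehat\beta,\widehat\alpha)(x):=\frac1N\sum_{i=1}^N\ \sum_{T/2\le t_k<T}\mathsf K_h\big(x-X^{(i)}_{t_k}\big)\,\chi\big(X^{(i)}_{t_k}\big)\Big(\Delta,\ \Delta_kX^{(i)},\ (\Delta_kX^{(i)})^{\otimes2}\Big).
$$
The fitted market is
$$
\widehat m\in\operatorname*{argmin}_{(a',b')\in\mathcal M}\Big\{\|\widehat\alpha-a'\widehat\mu\|_{L^2}+\|\widehat\beta-b'\widehat\mu\|_{H^{-1}}\Big\}.\tag{3.2}
$$
A measurable minimizer exists because $\mathcal M$ is compact and the criterion is continuous in the uniform norm.

**Theorem 3.1 (Minimax rate).** *For all $N,n\ge2$,*
$$
\sup_{m\in\mathcal M}\mathbb E_m\,\mathcal R_m(V^n_{\widehat m})\le C\Big(\rho_N^\star+\frac{\log n}{n}\Big).
$$
*Under Assumption 1 and for large $N$, every learned strategy $\widehat V$ satisfies*
$$
\sup_{m\in\mathcal M}\mathbb E_m\,\mathcal R_m(\widehat V)\ge c\rho_N^\star,
$$
*even with continuous observation and trading. For $n\ge N$, the minimax rate is therefore $\rho_N^\star$.*

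*Proof.* See Section 5.2.3. ∎

### 3.3 The rate of terminal P&L training

An *architecture* is a set $\Phi$ of strategies together with a penalty $\operatorname{pen}:\Phi\to[0,\infty)$. Both may depend on $N$, $n$, $g$ and $\mathcal M$, but not on the data. The strategies may use any features of the past, such as signatures, and may trade at any frequency. Terminal P&L training minimizes
$$
\frac1N\sum_{i=1}^N\big(Y^{(i)}-V^{(i)}\big)^2+\operatorname{pen}(V),\qquad V\in\Phi.\tag{3.3}
$$
Deep kernel hedging with squared loss is of this form. There $\Phi$ is generated by the union of the spaces $\mathcal H_{K_\theta}$, and the penalty of a hedging function $\phi$ is $\lambda\inf_\theta\|\phi\|^2_{\mathcal H_{K_\theta}}$.

**Assumption 2.** The set $\Phi$ is countable, and its strategies satisfy $|v|,|\xi|\le\log N$. In the reference market,
$$
\mathbb E_0\sup_{V\in\Phi:\ \mathcal R_0(V)\le\rho_N}\Big|\frac1N\sum_{i=1}^N\varepsilon_i\Big((Y^{(i)}-V^{(i)})^2-(Y^{(i)}-V_0^{(i)})^2\Big)\Big|\le\frac{N^{-(s+1)/(2s+d)}}{\log^2N}.\tag{3.4}
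$$

Condition (3.4) concerns only strategies close to the reference hedge. The usual localization proof of the rate $\rho_N$ needs its left-hand side to be $O(\rho_N)$. We allow it to be larger by a power of $N$.

**Theorem 3.2 (Lower bound for terminal P&L training).** *Under Assumption 1, there are $c>0$ and $N_0$ such that, for each $N\ge N_0$, there exist markets $m_1,\dots,m_J\in\mathcal M$, all with covariance $a^0$, having the following property. For every architecture satisfying Assumption 2,*
$$
\frac1J\sum_{j=1}^J\mathbb P_{m_j}^N\Big(\text{some }c\rho_N\text{-minimizer }V\text{ of (3.3) has }\mathcal R_{m_j}(V)\le c\rho_N\Big)\le\frac13 .
$$
*In particular, every rule $\widehat V$ that returns a $c\rho_N$-minimizer satisfies*
$$
\sup_{m\in\mathcal M}\mathbb E_m\,\mathcal R_m(\widehat V)\ge\tfrac23\,c\,N^{-2s/(2s+d)}.
$$

*Proof.* See Section 5.2.4. ∎

The markets in the proof have factor drifts that oscillate at a scale $h$ with amplitude $h^{s-1}$. Their optimal hedges differ by only $h^s$. The increments of the paths reveal the first quantity, while the objective (3.3) responds only to the second. The resulting exponent is exact.

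**Proposition 3.1 (Attainment).** *For large $N$ and $n\ge N$, there is an architecture satisfying Assumption 2 and trading at the dates $t_k$ whose minimizer obeys $\sup_m\mathbb E_m\mathcal R_m(\widehat V)\le C\rho_N\log^2N$.*

*Proof.* See Section 5.2.6. ∎

**Remark 3.1.** Assumption 2 cannot be dropped altogether. Take any estimator. For each dataset, define a strategy that follows the estimator unless $X_0$ equals one of the $N$ observed starting points. In that case, it holds the constant position that replicates the payoff on the corresponding path. This modification has no effect on the risk, but it gives zero training loss. Every estimator is thus a minimizer of (3.3) over some class that memorizes the data. ■

### 3.4 Application to deep kernel hedging

**Corollary 3.1.** *Suppose that Assumption 1 holds and that $|v|,|\xi|\le\log N$ on $\Phi$. For large $N$, the probability bound of Theorem 3.2 holds, with $c/4$ in place of $c$ and $1/2$ in place of $1/3$, in each of the following cases.*

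1. *The strategies trade at the dates $t_k$, and $\Phi$ is covered by $\exp(N^\alpha)$ balls of radius $1/(Nn)$ for the norm $|v|+\sup|\xi|$. Here $0<\alpha<(s+d-1)/(2s+d)$ is fixed and the penalty is arbitrary.*
2. *The dimension is $d\ge3$, and $\xi_t=\phi(x_t)$ for arbitrary predictable features $x_t$. Here $\phi$ ranges over the ball of radius $\log N$ in a separable RKHS with $K(x,x)\le1$, and the penalty is $\lambda\|\phi\|^2$ for any $\lambda\ge0$.*

*For uncountable $\Phi$, probabilities are outer probabilities.*

*Proof.* See Section 5.2.5. ∎

Consider the random Fourier feature hedge $\beta^\top y_\theta(x)$ of Dupret et al. (2026), with $\mathsf p$ trainable parameters and clipped inputs. Suppose that the inputs, weights, frequencies, inverse bandwidth and $n$ are at most polynomial in $N$. The hedge is then Lipschitz in its parameters with a polynomial constant, so the logarithm of the covering number is $O(\mathsf p\log N)$. Case 1 applies whenever $\mathsf p\le N^\alpha$ with $\alpha<(s+d-1)/(2s+d)$, a threshold that is always at least $1/2$. The markets $m_j$ do not depend on the architecture, so one may condition on the random frequencies.

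The same argument covers fixed-depth deep hedging networks and random-feature networks. It also covers the exact deep Gaussian kernel with polynomially bounded RKHS norm and a fixed bounded latent set in $\mathbb R^p$. Indeed, on such a set the Gaussian unit ball has uniform $\epsilon$-entropy $O(\log^{p+1}(1/\epsilon))$ (Zhou, 2002).

None of these size bounds needs to be enforced during training. An unconstrained minimizer that satisfies them is also a minimizer over the constrained class.

## 4 Conclusion

In incomplete diffusion markets, the terminal P&L objective limits how well a hedge can be learned. For $d\ge3$, reaching excess risk $\epsilon$ requires of the order of $\epsilon^{-1-(d-2)/(2s)}$ paths. Terminal P&L training requires more by a factor $\epsilon^{-1/s}$, for every architecture satisfying Assumption 2. With a single non-traded factor, a fitted market is within a logarithm of the parametric rate, while direct training remains polynomially slower.

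These results assume a quadratic loss, a martingale price, frequent observations and a correctly specified nonparametric diffusion class. They do not contradict experiments in which a misspecified generator performs poorly. They also do not cover interpolating architectures, or algorithms that stop far from a global minimum. Theorem 2.1 allows general losses, but the corresponding rates for CVaR hedging and for transaction costs remain to be determined.

## 5 Appendix

A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly over the markets and strategies considered. We repeatedly use the fact that Brownian integrals with bounded integrands are sub-Gaussian.

### 5.1 Parabolic estimates

Let $L=\frac12a:\nabla^2+b\cdot\nabla$, with semigroup $\mathsf T_t$ and transition density $p_t(x,y)$. Uniformly over $\mathcal M$, for $0<t\le T$ and $k=0,1,2$,
$$
|\nabla_x^kp_t(x,y)|\le Ct^{-(d+k)/2}e^{-c|x-y|^2/t},\qquad p_t(x,y)\ge ct^{-d/2}e^{-C|x-y|^2/t}.\tag{5.1}
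$$
See Ladyženskaja et al. (1968, §IV.13) and Aronson (1968). Hence the density $p_t$ of $X_t$ is bounded, and it is bounded below on compact subsets of $(0,T]\times\mathbb R^d$.

The forward equation has coefficients in $C^{s-2}$. Interior Schauder estimates (Ladyženskaja et al., §IV.10) therefore bound $p_t$ in $C^s$ on compact sets, uniformly for $t\ge T/2$. For the backward equation, they show that $\nabla u_m$ is $C^{1,2}$ for $t<T$. Since $g$ is Lipschitz and $\int\nabla_x^kp_t(x,y)\,dy=0$ for $k=1,2$, (5.1) gives
$$
|\nabla u_m|\le C,\qquad |\nabla^2u_m|+|\partial_tu_m|\le C(T-t)^{-1/2}.\tag{5.2}
$$

Both lower bounds use the same perturbations. By Assumption 1, $|\partial_du_0|\ge2c_0>0$ on a product $I\times O\subset(0,T)\times\mathcal X$ of an open interval and an open ball around $(t_*,x_*)$. Fix a nondegenerate compact interval $I_0\subset I$ and a closed cube $U\subset O$ of side $\varrho$.

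Call $\zeta$ *admissible* if it is supported in $U$ and $\|\zeta\|_{C^{s+1}}\le\kappa_0$. For small $\kappa_0$, the market
$$
m_\zeta:=\big(a^0,\ b^0+\tfrac12(a^0:\nabla^2\zeta)\,e_d\big)
$$
then belongs to $\mathcal M$. This form of perturbation, in the spirit of Zvonkin (1974), makes the change of the hedge explicit to first order.

**Lemma 5.1.** *Let $\zeta,\zeta'$ be admissible, and suppose that $z=\zeta'-\zeta$ has support of diameter at most $\vartheta$. Then $\bar u=u_{\zeta'}-u_\zeta$ satisfies*
$$
|\bar u|\le C\|z\|_{C^1},\qquad |\nabla\bar u|\le C\|z\|_{C^2}(T-t)^{1/2},\tag{5.3}
$$
$$
|\nabla\bar u+\partial_du_\zeta\,\nabla z|\le C\|z\|_\infty(T-t)^{-1/2}+C\|z\|_{C^1}\min\{1,\vartheta^{1/2}(T-t)^{-1/4}\}.\tag{5.4}
$$
*The constants do not depend on $\varrho$.*

*Proof.* Put $w=\partial_du_\zeta$, and let primes refer to $m_{\zeta'}$. Itô's formula gives
$$
\bar u(t)=\int_t^T\mathsf T'_{r-t}\big[\tfrac12(a^0:\nabla^2z)\,w(r)\big]\,dr.
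$$
With (5.1), this proves the second bound in (5.3).

Differentiating the equation for $u_\zeta$ and using (5.2) shows that $|(\partial_t+L')w|\le C(T-t)^{-1/2}$. By the product rule,
$$
(\partial_t+L')(zw)=\tfrac12(a^0:\nabla^2z)\,w+H,\qquad |H|\le C\|z\|_{C^1}(T-t)^{-1/2}\mathbf 1_{\operatorname{supp}z}.
$$
Thus, for $t<T'<T$,
$$
\bar u(t)=-zw(t)+\mathsf T'_{T'-t}[zw(T')]-\int_t^{T'}\mathsf T'_{r-t}H(r)\,dr+o(1).
$$
The remainder and its gradient vanish as $T'\uparrow T$. This proves the first bound in (5.3).

By (5.1) and the support condition,
$$
|\nabla\mathsf T'_\sigma H|\le C\sigma^{-1/2}\min\{1,\vartheta^d\sigma^{-d/2}\}\|H\|_\infty\le C\sigma^{-1/2}\min\{1,\vartheta^{1/2}\sigma^{-1/4}\}\|H\|_\infty .
$$
Taking gradients in the representation of $\bar u$ and integrating in $r$ gives (5.4). ∎

By (5.3), we may decrease $\kappa_0$ so that, on $I\times O$, every $\partial_du_\zeta$ has the sign of $\partial_du_0$ and modulus at least $c_0$.

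Finally, for a fixed nonzero $\psi\in C_c^1$ and all small $h$, uniformly in $x_0$,
$$
\big\|\gamma\cdot\nabla[\psi((\cdot-x_0)/h)]\big\|_{L^2}\ge ch^{d/2-1}.\tag{5.5}
$$
Indeed, $\gamma$ is Lipschitz, $|\gamma|\ge1$, and the quadratic form $y\mapsto\int(y\cdot\nabla\psi)^2$ is positive definite.

### 5.2 Proofs

#### 5.2.1 Proof of Theorem 2.1

The hypotheses pass to subsets of $\mathcal F$, and a $\tau$-minimizer remains one in any subset containing it. By monotone convergence, we may assume that $\mathcal F$ is finite. Ties are broken by a fixed ordering of $\mathcal F$. In this proof $C$ depends only on $A$.

Set $t_0=A(2A+4)$ and take $c_A\le1/(2t_0)$. Fix $j$, let $q\in\{r_j,q_j\}$ and $0\le t\le t_0$, and draw the sample from $Q=(1+tq)P$.

**Step 1: complexity under $Q$.** Let $\mathfrak S_k(Q)=\mathbb E\sup_f|\sum_{i\le k}\varepsilon_i\ell_f(\omega_i)|$. This is nondecreasing and subadditive in $k$. The measure $P$ is an equal mixture of the probability measures $Q$ and $2P-Q$. With probability at least $1/2$, a sample from $P$ thus contains at least $\lceil N/2\rceil$ draws from $Q$. Averaging out the other signs gives
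$$
\mathfrak S_N(P)\ge\tfrac12\mathfrak S_{\lceil N/2\rceil}(Q)\ge\tfrac14\mathfrak S_N(Q).
$$
By symmetrization,
$$
\mathbb E\sup_f\Big|\frac1N\sum_i\ell_f(\omega_i)-Q\ell_f\Big|\le8\mathfrak R.\tag{5.6}
$$

**Step 2: removing one observation.** We use a leave-one-out comparison, as in the theory of algorithmic stability (Bousquet and Elisseeff, 2002). For nonempty $G\subset\mathcal F$, let $F_G=\min_G\mathcal J_N$, attained at $f_G$. Define $F_G^-$ and $f_G^-$ in the same way after deleting the term $\ell_f(\omega_N)/N$. Optimality gives
$$
-B\le\ell_{f_G}(\omega_N)\le N(F_G-F_G^-)\le\ell_{f_G^-}(\omega_N).\tag{5.7}
$$
Hence $D_G:=\ell_{f_G^-}(\omega_N)-N(F_G-F_G^-)$ is nonnegative. By exchangeability, (H2) and (5.6),
$$
\mathbb ED_G\le\mathbb E\,Q\ell_{f_G^-}-\mathbb E\,\frac1N\sum_i\ell_{f_G}(\omega_i)\le C(\tau+\mathfrak R).\tag{5.8}
$$
Since $D_G\le\ell_{f_G^-}(\omega_N)+B$, we also have $D_G^2\le2BD_G+4\ell_{f_G^-}(\omega_N)^2$. By (H1), it follows that $\mathbb ED_G^2\le CB(\tau+\mathfrak R)$.

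**Step 3: differentiating in $t$.** Use the index $j$ for $G=\mathcal F_j$ and no index for $G=\mathcal F$. Set
$$
\mathcal W_j=e^{-(F_j-F)/\tau},\qquad \mathcal W_j^-=e^{-(F_j^--F^-)/\tau}.
$$
Both lie in $[0,1]$. If $\mathcal F_j$ is empty, we set both to zero, and the inequalities of Step 4 are trivial for that index. Otherwise, let
$$
\Xi:=N(F_j-F)-N(F_j^--F^-)=(\ell_{f_j^-}-\ell_{f^-})(\omega_N)-D_j+D.
$$
By (5.7) and (H1), $\mathbb E|\Xi|\le CB$. By Step 2, $\mathbb E\,\Xi^2\le CB(\tau+\mathfrak R)$. Taylor's formula on $[0,\infty)$ and (H4) give
$$
\mathbb E|\mathcal W_j-\mathcal W_j^-|\le\frac{\mathbb E|\Xi|}{N\tau}\le Cc_A,\qquad \Big|\mathcal W_j-\mathcal W_j^-+\frac{\mathcal W_j^-\Xi}{N\tau}\Big|\le\frac{\Xi^2}{2N^2\tau^2}.\tag{5.9}
$$

By symmetry, $\frac d{dt}\mathbb E\mathcal W_j=N\,\mathbb E[\mathcal W_j\,\tilde q(\omega_N)]$, where $\tilde q=q/(1+tq)$. This score satisfies $|\tilde q|\le2\eta$, $Q\tilde q=0$ and $Q(\tilde q\ell)=P(q\ell)$. The variables $\mathcal W_j^-$, $f_j^-$ and $f^-$ are independent of $\omega_N$. Inserting the expansion (5.9), and using (5.8) and (H4), we obtain
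$$
\Big|\frac d{dt}\mathbb E\mathcal W_j-\frac1\tau\mathbb E\Big[\mathcal W_j^-\,P\big(q(\ell_{f^-}-\ell_{f_j^-})\big)\Big]\Big|
\le\frac{2\eta\,\mathbb E(D_j+D)}\tau+\frac{\eta\,\mathbb E\,\Xi^2}{N\tau^2}\le Cc_A.\tag{5.10}
$$

**Step 4: comparing the two families.** Let $w_r(t)$ and $w_q(t)$ be the averages of $\mathbb E\mathcal W_j$ over $j$ for the choices $q=r_j$ and $q=q_j$, respectively. They have a common value $w_0$ at $t=0$.

By (H2), (5.9) and (5.10), $w_r'\le2Aw_r+Cc_A$. Hence
$$
w_r(1)\le e^{2A}w_0+Cc_A .
$$

Now take $q=q_j$. If $f^-\in\mathcal F_j$, then $f_j^-=f^-$. Otherwise (H3) applies. Therefore
$$
w_q'(t)\ge\frac1A\Big(w_q(t)-\frac1J\sum_jQ_{j,t}^{N-1}(f^-\in\mathcal F_j)\Big)-Cc_A,\qquad Q_{j,t}:=(1+tq_j)P.
$$
We have $\mathrm{KL}(Q_{j,t}\|P)\le t^2Pq_j^2\le t_0^2A\tau$. The classical Fano inequality bounds the average probability above by
$$
\frac{Nt_0^2A\tau+\log2}{\log J}\le Cc_A,
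$$
where we used (H4) and $N\tau\ge1$. Thus $w_q'\ge w_q/A-Cc_A$. Since $w_q(t_0)\le1$, it follows that $w_0\le e^{-2A-4}+Cc_A$.

If $\mathcal F_j$ contains a $\tau$-minimizer, then $\mathcal W_j\ge e^{-1}$. The average probability in the theorem is therefore at most $e\,w_r(1)\le e^{-3}+Cc_A$. This is at most $1/4$ for small $c_A$. ∎

#### 5.2.2 Proof of Lemma 3.1

Put $\mathsf d=\operatorname{dist}(m,m')$ and $\bar u=u_{m'}-u_m$. Then $\bar u(T)=0$ and
$$
(\partial_t+L)\bar u=-H,\qquad H=(b'-b)\cdot\nabla u_{m'}+\tfrac12(a'-a):\nabla^2u_{m'}.
$$
The function $H$ is supported in $\mathcal X$ and bounded by $C(T-t)^{-1/2}$. By Duhamel's formula and (5.1), $\bar u$ and $\nabla\bar u$ have Gaussian decay in $x$, and $\|\bar u(t)\|_{L^2}\to0$ as $t\uparrow T$. By (5.2),
$$
\Big|\int H\bar u\Big|\le\mathsf d\,\|\bar u\nabla u_{m'}\|_{H^1}+C\mathsf d\,(T-t)^{-1/2}\|\bar u\|_{L^2}\le C\mathsf d\big(\|\nabla\bar u\|_{L^2}+(T-t)^{-1/2}\|\bar u\|_{L^2}\big).
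$$
Multiply the equation by $\bar u$, integrate by parts and apply Young's inequality. This gives
$$
-\frac d{dt}\|\bar u\|_{L^2}^2+c\|\nabla\bar u\|_{L^2}^2\le C(T-t)^{-1/2}\big(\mathsf d^2+\|\bar u\|_{L^2}^2\big).
$$
By Gronwall's lemma,
$$
\|\bar u(0)\|_{L^2}^2+\int_0^T\|\nabla\bar u\|_{L^2}^2\,dt\le C\mathsf d^2.
$$
Now $\phi_{m'}-\phi_m=\gamma\cdot\nabla\bar u+(\gamma'-\gamma)\cdot\nabla u_{m'}$, and the densities $p_t$ are bounded. Hence (3.1) yields $\mathcal R_m(V_{m'})\le C\mathsf d^2$.

It remains to bound the discretization error. Apply the inequality $\|\nabla f\|_\infty^2\le C\|f\|_\infty\|\nabla^2f\|_\infty$ to $f=u_{m'}(t)-u_{m'}(t')$. With (5.2), we get for $t'\le t$
$$
|\phi_{m'}(t,x)-\phi_{m'}(t',x')|^2\le C\min\Big\{1,\frac{|x-x'|^2+t-t'}{T-t}\Big\}.
$$
Consequently,
$$
\mathbb E_m(V^n_{m'}-V_{m'})^2\le C\int_0^T\min\Big\{1,\frac{\Delta}{T-t}\Big\}dt\le C\frac{\log n}n.\qquad∎
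$$

#### 5.2.3 Proof of Theorem 3.1

**Step 1: bias.** Let $\mu=\chi\Delta\sum_{T/2\le t_k<T}p_{t_k}$. This function is compactly supported, bounded in $C^s$, and bounded below near $\mathcal X$.

Given $X_{t_k}=x$, the means of $\Delta_kX/\Delta$ and $(\Delta_kX)^{\otimes2}/\Delta$ equal $b(x)$ and $a(x)$ up to a uniform $O(\sqrt\Delta)$. The mean of $(\widehat\mu,\widehat\beta,\widehat\alpha)$ is therefore $\mathsf K_h*(\mu,b\mu,a\mu)$, up to $O(\sqrt\Delta)$ in $L^2$.

The $l$-th dyadic Fourier blocks of $\mu$ and $a\mu$ in $L^2$, and of $b\mu$ in $H^{-1}$, have norm $O(2^{-ls})$. On such a block, the multiplier of $f\mapsto f-\mathsf K_h*f$ is $O(\min\{1,(2^lh)^{\lfloor s\rfloor+1}\})$. In these norms, the squared biases are thus $O(h^{2s}+\Delta)$.

**Step 2: variance.** Put $\omega_h=h^{2-d}$ for $d\ge3$ and $\omega_h=\log(e/h)$ for $d=2$. Split the contribution of one path into its predictable and martingale parts. By (5.1), each predictable part has expected squared $L^2$ norm at most
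$$
Ch^{-d}\Delta^2\sum_{k,l}\mathbb P_m\big(|X_{t_k}-X_{t_l}|\le Ch\big)\le Ch^{-d}\Big(\Delta+\int_0^T\min\{1,h^dt^{-d/2}\}\,dt\Big)\le C(h^{-d}\Delta+\omega_h).
$$
By orthogonality, the martingale part of $\widehat\alpha$ contributes $O(h^{-d}\Delta)$ in $L^2$. That of $\widehat\beta$ contributes $O(\|\mathsf K_h\|_{H^{-1}}^2)=O(\omega_h)$ in $H^{-1}$.

Let $\mathsf e=\|\widehat\mu-\mu\|_{L^2}+\|\widehat\beta-b\mu\|_{H^{-1}}+\|\widehat\alpha-a\mu\|_{L^2}$. Since $Nh^d\ge1$,
$$
\mathbb E_m\mathsf e^2\le C\Big(h^{2s}+\frac{\omega_h}N+\Delta\Big)\le C(\rho_N^\star+\Delta).
$$

**Step 3: upper bound.** Uniformly in $m'$, the criterion in (3.2) differs by at most $C\mathsf e$ from
$$
\|(a'-a)\mu\|_{L^2}+\|(b'-b)\mu\|_{H^{-1}}.
$$
This expression vanishes at $m'=m$. It is at least $c\operatorname{dist}(m,m')$, because $1/\mu$ extends from $\mathcal X$ to a bounded $C^1$ function, and such functions are multipliers of $H^{-1}$. Hence $\operatorname{dist}(m,\widehat m)\le C\mathsf e$, and Lemma 3.1 gives the upper bound.

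**Step 4: a parametric submodel.** Take a compactly supported Daubechies wavelet $\psi\in C^{s+2}(\mathbb R^d)$. For $k=(l,i)$, put $\zeta_k=2^{-2l}2^{ld/2}\psi(2^l\cdot-i)$. The wavelet characterization of $H^2$ (Meyer, 1992) gives
$$
\Big\|\sum_k y_k\zeta_k\Big\|_{H^2}\le C|y|.\tag{5.11}
$$
Keep the indices with $l_0\le l\le l_1$ and $\operatorname{supp}\zeta_k\subset U$, where $l_0$ is a large constant. There are at least $c2^{ld}$ of them at level $l$.

For $|\theta_k|\le N^{-1/2}$, the function $\zeta_\theta=\sum\theta_k\zeta_k$ has $C^{s+1}$ norm at most $CN^{-1/2}2^{l_1(s-1+d/2)}$. We can thus choose $2^{l_1}\asymp N^{1/(2s+d-2)}$ so that every $\zeta_\theta$ is admissible. Then $\|\zeta_\theta\|_{C^2}\le C2^{-l_1(s-1)}$. By Girsanov's theorem, the event $\{d\mathbb P_\theta/d\mathbb P_0<1/2\}$ has negligible probability.

Clipping the learned position $\widehat\xi$ at the uniform bound on the $\phi_\theta$ can only decrease its risk. With $\mathcal H=L^2(dt\otimes\mathbb P_0)$, we obtain
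$$
\mathcal R_\theta(\widehat V)\ge c\|\widehat\xi-\phi_\theta\|_{\mathcal H}^2-\text{negligible}.
$$

**Step 5: lower bound.** We follow the van Trees argument (Gill and Levit, 1995). Give the $\theta_k$ independent priors with density $\sqrt N\cos^2(\pi\sqrt N\theta_k/2)$. Let $\Sigma_k$ be the derivative in $\theta_k$ of the log of the joint density of $\theta$ and the data.

The prior information is $\pi^2N$ per coordinate. By Girsanov's formula, $p_t\le C$ and (5.11), the information matrix of the data is at most $CN$ times the identity. The covariance matrix of $(\Sigma_k)$ therefore has norm at most $CN$.

By (5.3), the map $\theta\mapsto\phi_\theta\in\mathcal H$ is Lipschitz. Integration by parts gives $\mathbb E[(\widehat\xi-\phi_\theta)\Sigma_k]=\mathbb E\,\partial_{\theta_k}\phi_\theta$. By Bessel's inequality,
$$
\sum_k\|\mathbb E\,\partial_{\theta_k}\phi_\theta\|_{\mathcal H}^2\le CN\,\mathbb E\|\widehat\xi-\phi_\theta\|_{\mathcal H}^2 .
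$$
Applying (5.4) to difference quotients shows that, on $I_0\times\operatorname{supp}\zeta_k$,
$$
\partial_{\theta_k}\phi_\theta=-\partial_du_\theta\ \gamma\cdot\nabla\zeta_k+O\big(2^{-3l/2}2^{ld/2}\big).
$$
There $\partial_du_\theta$ has a fixed sign and modulus at least $c_0$, and $p_t\ge c$. By (5.5), $\|\mathbb E\,\partial_{\theta_k}\phi_\theta\|_{\mathcal H}\ge c2^{-l}$ once $l_0$ is large. Up to a negligible term, the Bayes risk is thus at least
$$
\frac cN\sum_{l=l_0}^{l_1}2^{l(d-2)}\ge c\rho_N^\star.\qquad∎
$$

#### 5.2.4 Proof of Theorem 3.2

Set $h=N^{-1/(2s+d)}$ and $\delta=\kappa h^s$, so that $\delta^2=\kappa^2\rho_N$. We choose small constants $\varrho$, $\epsilon$ and $\kappa$, in this order, and then take $N$ large. The constants $c,C$ do not depend on $\epsilon$ or $\kappa$.

**Step 1: the markets.** Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. Pack $U$ with $D\ge(\varrho/(2h))^d$ disjoint cubes $x_k+(0,h)^d$. For $\theta\in\{0,1\}^D$, put
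$$
\zeta_\theta=\kappa h^{s+1}\sum_{k=1}^D\theta_k\,\psi\Big(\frac{\cdot-x_k}h\Big).
$$
These functions are admissible for small $\kappa$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{D/8}$ words at mutual Hamming distance at least $D/8$. Denote the corresponding markets by $m_j$, and set $M_j=V_j-V_0$.

Use (5.3) for $T-t\le h^2$ and (5.4) otherwise. This gives
$$
|v_j-v_0|+\|\phi_j-\phi_0\|_\infty\le C\delta.\tag{5.12}
$$
For $i\ne j$, (5.4) and (5.5) give
$$
\|\phi_i-\phi_j\|_{L^2(I_0\times U)}\ge(c-Ch-C\varrho^{1/2})\,\varrho^{d/2}\delta,
$$
with constants independent of $\varrho$. Fix $\varrho$ small. Since $p_t\ge c$ on $I_0\times U$,
$$
\mathbb E_0\int_0^T\mathbf 1_{I_0\times U}(t,X_t)\,(\phi_i-\phi_j)^2(t,X_t)\,dt\ge c\delta^2.\tag{5.13}
$$

**Step 2: the residual risk separates the hedges.** Let $R=Y-V_0$, and define $\langle M,M'\rangle_*=\mathbb E_0[R^2MM']$. We claim that
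$$
\|M_i-M_j\|_*^2\ge c\delta^2\qquad(i\ne j).\tag{5.14}
$$
Let $M_t$ and $R_t$ be the $\mathbb P_0$-martingales with terminal values $M_i-M_j$ and $R$. They are orthogonal and have moments of all orders. Moreover, $d\langle R\rangle_t\ge\Lambda^{-1}|\partial_du_0|^2dt$. Their product is a martingale, so
$$
\|M_T\|_*^2\ge\mathbb E_0\int_0^TM_t^2\,d\langle R\rangle_t\ge c\,\mathbb E_0\int_0^TM_t^2\,\mathbf 1_{I\times O}(t,X_t)\,dt.
$$
Take $\varphi\in C_c^\infty(I\times O)$ equal to one on $I_0\times U$, and put $y=\phi_i-\phi_j$. Itô's formula for $\varphi(t,X_t)^2M_t^2$ gives
$$
0=\mathbb E_0\int_0^T\Big(a^0_{11}\varphi^2y^2+4\varphi yM_t\,(a^0\nabla\varphi)\cdot e_1+M_t^2(\partial_t+L)(\varphi^2)\Big)dt.
$$
By Young's inequality, $\mathbb E_0\int\varphi^2y^2dt\le C\,\mathbb E_0\int M_t^2\mathbf 1_{I\times O}\,dt$. Together with (5.13), this proves (5.14).

By (5.12), $\|M_j\|_*+\|R^2M_j\|_{L^2(\mathbb P_0)}\le C\delta$. By the pigeonhole principle, we may keep a fraction $c\epsilon$ of the markets such that
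$$
\big|\|M_i\|_*^2-\|M_j\|_*^2\big|\le\epsilon\delta^2\quad\text{for all }i,j.\tag{5.15}
$$
Their number $J$ satisfies $\log J\ge ch^{-d}$ for large $N$. They do not depend on the architecture.

**Step 3: losses and tilts.** Put $P=\mathbb P_0$, $Z_j=d\mathbb P_j/d\mathbb P_0$ and $\eta=2h^{s-1}\log N$. Define $r_j$ and $q_j$ by truncating $Z_j-1$ and $RM_j$, respectively, at level $\eta/2$ and then centering.

The drifts differ by $O(h^{s-1})$, and the variables $R$ and $M_j/\delta$ are uniformly sub-Gaussian. The truncations are therefore active with negligible probability. Both variables were already centered, so $r_j-(Z_j-1)$ and $q_j-RM_j$ are negligible in every $L^p(P)$ with $p<\infty$. In particular, if $M$ is a difference of two strategies bounded by $\log N$, then
$$
|\mathbb E_jM^2-\mathbb E_0M^2|\le\eta\,\mathbb E_0M^2+\text{negligible}.\tag{5.16}
$$

Define
$$
\mathcal F_j=\{V\in\Phi:\|V-V_j\|_{L^2(P)}\le\epsilon\delta\},\qquad \ell_V=\mathbf 1_{\{|R|\le\log N\}}\big((Y-V)^2-R^2\big).
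$$
By (5.13), the sets $\mathcal F_j$ are disjoint for small $\epsilon$. Let $\mathcal F$ be their union. For $V\in\mathcal F$, write $M=V-V_0$. Then $\|M\|_{L^2(P)}\le C\delta$, and $\ell_V$ differs from $M^2-2RM$ by a term negligible in every $L^p(P)$ with $p<\infty$.

**Step 4: the hypotheses of Theorem 2.1.** Take $\tau=\delta^2$ and $B=\log^5N$.

We have $\ell_V\ge-\log^2N$. Also $|M|\le\log^2N$ outside an event of negligible probability, so $P\ell_V^2\le C\delta^2\log^4N$. This proves (H1).

Up to negligible terms,
$$
P\ell_V=\mathcal R_0(V),\qquad P\big((1+r_j)\ell_V\big)=\mathcal R_j(V)-\mathcal R_j(V_0).
$$
These risks are $O(\delta^2)$ by (3.1) and (5.16). Moreover, $Pq_j^2\le C\delta^2$ and
$$
P(q_j\ell_V)=-2\langle M_j,M\rangle_*+O(\eta\delta^2),\qquad|\langle M_j,M\rangle_*|\le C\delta\|M\|_{L^2(P)}.
$$
The last inequality holds for any $M\in L^2(P)$. This proves (H2).

For $V\in\mathcal F_j$ and $V'\in\mathcal F_i$ with $i\ne j$, the same formulas give
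$$
\begin{aligned}
P\big(q_j(\ell_{V'}-\ell_V)\big)&\ge2\langle M_j,M_j-M_i\rangle_*-C(\epsilon+\eta)\delta^2\\
&=\|M_j-M_i\|_*^2+\|M_j\|_*^2-\|M_i\|_*^2-C(\epsilon+\eta)\delta^2.
\end{aligned}
$$
By (5.14) and (5.15), this is at least $c\delta^2$ once $\epsilon$ is fixed small enough. Thus (H2) and (H3) hold with a constant $A$ independent of $\kappa$.

Since $N\tau=\kappa^2h^{-d}$, we can now fix $\kappa$ so that $N\tau\le c_A\log J$ and $\mathcal R_0\le\rho_N$ on $\mathcal F$. Inserting the indicator in $\ell_V$ does not increase the Rademacher complexity. By (3.4),
$$
\eta\,\mathfrak R\le\frac{2h^{2s}}{\log N}=o(\tau).
$$
Finally, $\eta\to0$ and $B=o(N\tau)$. Hence (H4) holds for large $N$, uniformly in the architecture.

**Step 5: conclusion.** The total variation distance between $\mathbb P_j^N$ and $((1+r_j)P)^N$ is negligible. Except with negligible probability, all sample paths satisfy $|R|\le\log N$. On this event, (3.3) and $\mathcal J_N$ differ by a term independent of $V$.

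By (5.16), every $V\in\Phi$ with $\mathcal R_j(V)\le\epsilon^2\delta^2/4$ belongs to $\mathcal F_j$. If it is a $\tau$-minimizer over $\Phi$, it is also one over $\mathcal F$. Theorem 2.1 bounds the average probability that such a $V$ exists by $1/4+o(1)$. The theorem follows with $c=\epsilon^2\kappa^2/4$. ∎

#### 5.2.5 Proof of Corollary 3.1

**Case 1.** Partition $\Phi$ into at most $\exp(N^\alpha)$ cells of diameter at most $2/(Nn)$. Choose one strategy in each cell, and give it the infimum of the penalty over that cell. Within a cell, the empirical loss varies by at most
$$
\frac{C\log N}{Nn}\cdot\frac1N\sum_i\Big(1+|Y^{(i)}|+\sum_k|\Delta_kS^{(i)}|\Big)^2.
$$
The expectation of this bound is $O(N^{-1}\log N)=o(\rho_N)$. Within a cell, $\mathcal R_m^{1/2}$ varies by $O(1/N)$. With probability $1-o(1)$, any $(c\rho_N/4)$-minimizer with excess risk at most $c\rho_N/4$ therefore yields a $c\rho_N$-minimizer of the finite problem with excess risk at most $c\rho_N$.

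It remains to check (3.4) for the finite class. Let $\mathcal R_0(V)\le\rho_N$ and $\ell=(Y-V)^2-(Y-V_0)^2$. Then $\ell$ is sub-exponential at scale $C\log^2N$, and $\mathbb E_0\ell^2\le C\rho_N\log^4N$. Splitting at $|\ell|=\log^4N$ gives
$$
\mathbb E_0|\ell|^p\le Cp!\,\rho_N(\log^4N)^{p-1}\qquad(p\ge2).
$$
Bernstein's maximal inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10 and Corollary 2.6) bounds the left-hand side of (3.4) by
$$
C\log^4N\Big(\sqrt{\rho_NN^{\alpha-1}}+N^{\alpha-1}\Big).
$$
Both $\rho_N$ and $N^{\alpha-1}$ are smaller than $N^{-(s+1)/(2s+d)}$ by a power of $N$. Thus (3.4) holds for large $N$.

**Case 2.** The objective and the risk are continuous in $(v,\phi)$, so we may pass to a countable dense subset. In $\mathbb R^2\oplus\mathcal H_K$, write $Y-V=\langle\mathbf w,\mathbf Z\rangle$ with
$$
\mathbf w=(1,v,\phi),\qquad \mathbf Z=\Big(Y,\,-1,\,-\int_0^TK(x_t,\cdot)\,dS_t\Big).
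$$
The Burkholder–Davis–Gundy inequality in Hilbert space gives $\mathbb E_0\|\mathbf Z\|^4\le C$. The left-hand side of (3.4) is therefore at most
$$
C\log^2N\ \mathbb E_0\Big\|\frac1N\sum_i\varepsilon_i\mathbf Z^{(i)}\otimes\mathbf Z^{(i)}\Big\|_{\mathrm{HS}}+\frac C{\sqrt N}\le\frac{C\log^2N}{\sqrt N}.
$$
This suffices because $(s+1)/(2s+d)<1/2$ for $d\ge3$. ∎

#### 5.2.6 Proof of Proposition 3.1

Among functions supported in $\mathcal X$, a ball of $C^s$ has $\epsilon$-entropy $O(\epsilon^{-d/s})$ in $L^2$. The same holds for a ball of $C^{s-1}$ in $H^{-1}$ (Edmunds and Triebel, 1996, §3.3). Hence $(\mathcal M,\operatorname{dist})$ has a $\sqrt{\rho_N}$-net of cardinality at most $\exp(CN\rho_N)$.

Let $\Phi$ consist of the strategies $V^n_{m'}$ with $m'$ in this net, with zero penalty. Their capitals and positions are uniformly bounded. Since $N\rho_N=N^{d/(2s+d)}$, Assumption 2 follows from Case 1 above.

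Fix $m$. By Lemma 3.1, some $V^\circ\in\Phi$ has $\mathcal R_m(V^\circ)\le C\rho_N$. Put $R=Y-V_m$ and $\ell_V=\mathbf 1_{\{|R|\le\log N\}}((Y-V)^2-R^2)$. Then $\ell_V\ge-\log^2N$. Up to negligible terms,
$$
\mathbb E_m\ell_V=\mathcal R_m(V),\qquad\mathbb E_m\ell_V^2\le C\log^2N\ \mathcal R_m(V).
$$
Take $t=c/\log^2N$ with $c$ small. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$
\mathbb E_m\exp\big(t(\tfrac12\mathcal R_m(V)-\ell_V)\big)\le1+\text{negligible}.
$$
By independence and Jensen's inequality,
$$
\mathbb E_m\max_{V\in\Phi}\Big(\tfrac12\mathcal R_m(V)-\frac1N\sum_i\ell_V(X^{(i)})\Big)_+\le\frac{\log|\Phi|+1}{tN}\le C\rho_N\log^2N.
$$
Except with negligible probability, all sample paths satisfy $|R|\le\log N$. On that event, $\sum_i\ell_{\widehat V}(X^{(i)})\le\sum_i\ell_{V^\circ}(X^{(i)})$. Since $\mathcal R_m$ is bounded on $\Phi$, we conclude that
$$
\mathbb E_m\mathcal R_m(\widehat V)\le2\mathcal R_m(V^\circ)+C\rho_N\log^2N\le C\rho_N\log^2N.\qquad∎
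$$
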